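# How early must the encoder see the side information? Source-channel error exponents with lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless source is sent over a discrete memoryless channel to a decoder that has side information. Chang bounded the error exponent when the encoder sees none of the side information and when it sees all of it in advance. We let the encoder see it $\theta n$ symbols ahead of the transmission, where $n$ is the block length. For every $\theta\in[0,1]$, with and without channel feedback, we prove single-letter lower and upper bounds on the exponent, the latter under a nondegeneracy condition.

With feedback, the bounds coincide when the conditional entropy of the source exceeds the critical rate. Without feedback, they coincide for symmetric sources above the cutoff rate and, if the cutoff rate is below capacity, for all sources close enough to capacity. In these cases an optimal encoder looks at the side information only twice.

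Above the critical rate, sublinear lookahead is useless even with feedback, and lookahead $\theta n$ multiplies the exponent by at most $1+\theta$. This factor is sharp. For every strictly positive channel whose Gallager function is not concave on $[0,1]$, there is a source for which every $\theta>0$ helps with feedback, while without feedback lookahead helps only beyond a positive threshold.

## I. Introduction

Shannon's separation theorem [1] decides whether a memoryless source can be sent reliably over a memoryless channel, but not how fast the error probability can decay. Gallager [2, Problem 5.16] obtained an error exponent from a joint code with a single input distribution. Csiszár [3] improved it by matching the composition of each codeword to the empirical entropy of the source sequence.

When the decoder has side information, the relevant quantity is an empirical *conditional* entropy, which the encoder cannot compute. Chang [4] bounded the exponent for this problem by the values of two min-max-min games. For symmetric channels, he showed that the bounds do not change when the side information is also given to the encoder. He left open whether the same holds for general channels. The same obstacle is noted in [5].

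Chang's informed encoder knows the whole side-information sequence before the first channel use. If that sequence is measured while the transmission is under way, the encoder can know only part of it. We therefore ask how early the encoder needs it. In our model, the $i$th channel input may depend on the side information up to time $i+\theta n$, so the encoder can revise its strategy at every channel use.

Theorem 1 bounds the exponent for every $\theta$, and Theorem 2 gives high-rate conditions under which the bounds match. Under these conditions continual revision gains nothing. It is enough to choose one composition at the start, and to make one binary choice when the last side-information symbol arrives. Theorem 3 determines the largest possible gain above the critical rate, and in doing so answers Chang's question in the negative. Theorem 4 shows that lookahead and feedback can help together when neither helps alone.

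We use several earlier ideas. Zhong, Alajaji and Campbell [6] wrote Csiszár's exponent in terms of the concave hull of Gallager's function, and proved a factor-two comparison between joint and separate coding. Tauste Campo et al. [7] showed that two input distributions attain Csiszár's exponent. Our binary choice is analogous to theirs, and our decoder extends that of [3], [4].

Converses that tilt the channel adaptively on sub-blocks are due to Augustin and Nakiboğlu [8]. Zong [9, Lemma 3.2] selects the tilts with a potential function. Those results concern channel coding with feedback. Our converse must also steer a source that runs ahead of the channel and, without feedback, control a whole function of the tilting parameter. We treat this as an approachability problem in the sense of Blackwell [10].

Lookahead at the decoder was studied in [11], and the cost of encoder ignorance under a delay constraint in [12]. An interaction between feedback and lookahead of a channel state, for capacity, appears in [13]. We know of no earlier treatment of the model considered here.

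Section II gives the model and reviews known results. Section III presents the bounds and the conditions under which they match. Section IV uses them to measure the value of lookahead. The longer proofs are in the Appendix.

## II. Review of source and channel coding error exponents

All alphabets are finite. Logarithms are natural unless stated otherwise, and $\bar\theta=1-\theta$.

### A. System model with encoder lookahead

The pairs $(a_i,b_i)$, $1\le i\le n$, are i.i.d. with law $P=P_{AB}$, where $P_A>0$. We write $H_P=H(P_{A|B})$ for the conditional entropy. The memoryless channel $W=W_{Y|X}$ has capacity $C$ and is used $n$ times. The decoder estimates $a^n$ from $(b^n,y^n)$.

An encoder with lookahead $\ell\in\{0,\dots,n\}$ sends
$$x_i=f_i\big(a^n,b^{\min(i+\ell,n)}\big).$$
With feedback, $f_i$ may also depend on $y^{i-1}$. Randomization cannot lower the optimal error probability, so we take codes to be deterministic.

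Let $E(\theta)$ be the $\liminf$ of $-\frac1n\log\Pr(\hat a^n\ne a^n)$ for the best codes with $\ell=\lfloor\theta n\rfloor$. Let $E^{\rm fb}(\theta)$ be the same quantity with feedback. Our proofs use only that $\ell/n\to\theta$, so $\theta=0$ covers every lookahead $o(n)$.

The two exponents of [4] are $E_{\rm dec}$, for an encoder that sees only $a^n$, and $E_{\rm both}=E(1)$. Clearly $E_{\rm dec}\le E(\theta)\le E^{\rm fb}(\theta)$.

### B. Classical error exponent results

Throughout, $Q,Q'$ are joint source laws absolutely continuous with respect to $P$. The channels $V,V'$ are absolutely continuous with respect to $W$, row by row, and $S,S'$ are input distributions. All information quantities below are bounded and uniformly continuous on these compact sets. We use the standard estimates of the method of types [14], and write ${\rm poly}(n)$ for polynomial factors.

We also use Sion's minimax theorem [15] in the following form. Minimum and supremum can be exchanged for a continuous function that is convex in a variable ranging over a compact convex set and concave in a variable ranging over a convex set.

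*1) Channel functions.* Put
$$G(\rho,S)=\min_V\{D(V\|W|S)+\rho I(S;V)\},\qquad E_0(\rho)=\max_S G(\rho,S).$$
It is known [14], [16] that $E_0(\rho)$ is also the maximum over $S$ of Gallager's function
$$E_0(\rho,S)=-\log\sum_y\Big(\sum_xS(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}.$$

The function $G$ is concave in each argument. In $\rho$ it is nondecreasing, is $\log|\mathcal X|$-Lipschitz and vanishes at $0$. Hence $E_0(\rho)/\rho$ is nonincreasing, and we call its limit at infinity $R_\infty$. The function $E_0$ need not be concave [2], [6], [7].

The critical rate $R_{cr}$ is the infimum of the rates $R$ for which $\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}$ is attained in $[0,1]$. Let $\hat R$ be the largest critical rate of a fixed composition, that is, the least number such that
$$G(\rho,S)\le G(1,S)+(\rho-1)\hat R\qquad\text{for all }S\text{ and all }\rho\ge1.\tag{1}$$
The definitions and concavity give $R_\infty\le R_{cr}\le\hat R\le E_0(1)\le C$. Here $E_0(1)$ is the cutoff rate.

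*2) Source functions.* Put
$$F(\rho,Q_A)=\max_{Q_{B|A}}\{\rho H(Q_{A|B})-D(Q\|P)\},\qquad E_s(\rho)=\max_{Q_A}F(\rho,Q_A).$$
Both are convex in $\rho$, $F$ is concave in $Q_A$, and $E_s(0)=0$.

We call the source *symmetric* if $F(\rho,P_A)=E_s(\rho)$ for all $\rho\ge0$. By concavity, this holds whenever the relabelings of $\mathcal A$ and $\mathcal B$ that preserve $P$ act transitively on $\mathcal A$. An example is the *$(N,p)$ erasure source*, in which $a$ is uniform on $N$ letters and $b$ is $a$ erased with probability $p$. For this source,
$$E_s(\rho)=\log(1-p+pN^\rho).\tag{2}$$

*3) Decoder side information.* Theorem 1 of [4] states that
$$E_{\rm dec}\ge\min_{Q_A}\max_S\min_{Q_{B|A},V}\big\{D(Q\|P)+D(V\|W|S)+|I(S;V)-H(Q_{A|B})|^+\big\}.\tag{3}$$
Its upper bound drops the last term and imposes $I(S;V)<H(Q_{A|B})$ in the inner minimum.

## III. Joint source-channel error exponents with lookahead

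Let $r$ denote a nonnegative random variable with finitely many values and mean $\bar r$. For a pair $(Q',Q_A)$, define
$$F_\theta(\rho)=\theta\big[\rho H(Q'_{A|B})-D(Q'\|P)\big]+\bar\theta F(\rho,Q_A)$$
and the two payoffs
$$\begin{aligned}J(r)&=\theta\,\mathbb E E_0(r)+\bar\theta\max_S\mathbb E\,G(r,S)-F_\theta(\bar r),\\ J^{\rm fb}(r)&=\theta\,\mathbb E E_0(r)+\bar\theta E_0(\bar r)-F_\theta(\bar r).\end{aligned}$$
For $L\in\{1,\infty\}$, let
$$\Phi_L(\theta)=\min_{Q',Q_A}\ \sup_{r\le L}J(r),\qquad \Phi^{\rm fb}_L(\theta)=\min_{Q',Q_A}\ \sup_{r\le L}J^{\rm fb}(r).$$

The minima exist by lower semicontinuity, and taking $r=0$ shows that they are nonnegative. With $S$ and $\bar r$ fixed, both payoffs are affine in the law of $r$. It therefore suffices to consider variables with at most two values.

Jensen's inequality gives $J\le J^{\rm fb}$, with equality for constant $r$. It follows that $\Phi_L(\theta)=\Phi^{\rm fb}_L(\theta)$ at $\theta=0$. The same holds at $\theta=1$, where the payoffs are identical.

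**Theorem 1 (Lower and upper bounds).** For every source, every channel and every $\theta\in[0,1]$,
$$E(\theta)\ge\Phi_1(\theta),\qquad E^{\rm fb}(\theta)\ge\Phi_1^{\rm fb}(\theta).$$
These exponents are achieved by encoders that consult the side information and the feedback only at times $1$ and $n-\ell+1$. If
$$R_\infty<\max_QH(Q_{A|B}),\tag{4}$$
then also
$$E(\theta)\le\Phi_\infty(\theta),\qquad E^{\rm fb}(\theta)\le\Phi_\infty^{\rm fb}(\theta).$$

*Proof.* The lower bounds come from a two-phase random code. For the upper bounds we cut the block into sub-blocks and choose their types by a no-regret rule. See Appendix A. ∎

Condition (4) holds if $H_P>R_{cr}$. It also holds if $H_P>0$ and some output letter can be reached from every input, since $E_0$ is then bounded.

### A. A game with five moves

Let
$$\begin{aligned}\Psi_\rho={}&\theta\big[D(Q'\|P)+D(V'\|W|S')+\rho\big(I(S';V')-H(Q'_{A|B})\big)\big]\\&+\bar\theta\big[D(Q\|P)+D(V\|W|S)+\rho\big(I(S;V)-H(Q_{A|B})\big)\big],\end{aligned}$$
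and put $\Psi=\max_{0\le\rho\le1}\Psi_\rho$.

**Proposition 1.** The lower bounds satisfy
$$\begin{aligned}\Phi_1(\theta)&=\min_{Q',Q_A}\ \max_S\ \min_{Q_{B|A}}\ \max_{S'}\ \min_{V,V'}\Psi,\\ \Phi_1^{\rm fb}(\theta)&=\min_{Q',Q_A}\ \max_S\ \min_{Q_{B|A},V}\ \max_{S'}\ \min_{V'}\Psi.\end{aligned}$$

*Proof.* The function $\Psi_\rho$ is affine in $\rho$ and convex in $(Q_{B|A},V,V')$. Exchange the innermost minimum with $\max_\rho$ and maximize over $S'$. This produces $\theta E_0(\rho)$, and in the first line also $\bar\theta G(\rho,S)$.

Now write $\max_\rho$ as a supremum of expectations over the laws of $r\le1$, and exchange it with the middle minimum. This produces $-F_\theta(\bar r)$, and in the second line also $\bar\theta G(\bar r,S)$. Finally, maximize over $S$. ∎

Nature first shows the source sequence and the first $\theta n$ side-information symbols. The encoder chooses the composition $S$ of its first $\bar\theta n$ inputs. Nature shows the remaining side information, and the encoder chooses the composition $S'$ of its last $\theta n$ inputs. Feedback forces nature to show the channel behavior $V$ one turn earlier.

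At $\theta=0$ the game is (3). Also, $\Phi_\infty(0)$ is at most Chang's upper bound, as one sees by restricting the minimum of $\Psi_\rho$ to $I(S;V)<H(Q_{A|B})$. Under (4), Chang's upper bound therefore remains valid with feedback and lookahead $o(n)$.

### B. Sufficient conditions for the bounds to match

For $H_P>R_{cr}$, let $\rho_c\in[0,1]$ be the smallest maximizer of $E_0(\rho)-\rho H_P$ over $\rho\ge0$.

**Theorem 2 (Exact exponents).**

(a) If $H_P>R_{cr}$, then $E^{\rm fb}(\theta)=\Phi_1^{\rm fb}(\theta)$ for all $\theta$.

(b) Let $H_P>\hat R$. If the source is symmetric, or if $E_0(\rho)-\rho\hat R$ is nondecreasing on $[0,\rho_c]$, then $E(\theta)=\Phi_1(\theta)$ for all $\theta$.

(c) If $E_0(1)<C$, there is an $R^*<C$, depending only on $W$, such that (b) applies to every source with $H_P>R^*$.

*Proof.* See Appendix B. ∎

**Corollary 1 (The end points).** If $H_P>R_{cr}$, then
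$$E_{\rm dec}=E(0)=E^{\rm fb}(0)=\min_{Q_A}\max_{0\le\rho\le1}\{E_0(\rho)-F(\rho,Q_A)\},\tag{5}$$
$$E_{\rm both}=E^{\rm fb}(1)=\sup_{r\le1}\{\mathbb EE_0(r)-E_s(\bar r)\}.\tag{6}$$

*Proof.* Use Theorems 1 and 2(a), the equality $\Phi_1=\Phi_1^{\rm fb}$ at both ends, and (3). For (6), exchange $\min_{Q'}$ with $\sup_r$. ∎

For a symmetric source, (5) has the form of Gallager's joint source-channel exponent, and (6) has the concave-hull form of Csiszár's. Without side information, the gap between those two forms reflects a suboptimal code ensemble [7]. Here each form is optimal for its own problem, and the lookahead interpolates between them.

## IV. The value of lookahead

### A. Lookahead gains at most a factor $1+\theta$

**Theorem 3.** If $H_P>R_{cr}$, then for all $\theta$,
$$E(\theta)\le E^{\rm fb}(\theta)\le\bar\theta E_{\rm dec}+\theta E_{\rm both}\le(1+\theta)E_{\rm dec}.$$
For each integer $k\ge7$, there are a source and a channel with $H_P>R_{cr}$ such that, in bits, $E_{\rm dec}\le k$ and $E(\theta)\ge(1+\theta)k-6$ for all $\theta$. Thus the factor $1+\theta$ cannot be improved, even without feedback.

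*Proof.* The payoff $J^{\rm fb}$ is $\theta$ times its value at $\theta=1$, which involves only $Q'$, plus $\bar\theta$ times its value at $\theta=0$, which involves only $Q_A$. Maximizing the two terms separately gives the middle inequality.

Let $r\le1$ take the values $\rho_1,\rho_2$ with probabilities $p_1,p_2$. Since $E_0(\rho)/\rho$ is nonincreasing, $p_iE_0(\rho_i)\le E_0(p_i\rho_i)$. Since $E_s$ is convex and vanishes at $0$, it is superadditive. By (5) and $F\le E_s$,
$$\mathbb EE_0(r)-E_s(\bar r)\le\sum_{i=1}^2\big[E_0(p_i\rho_i)-E_s(p_i\rho_i)\big]\le2E_{\rm dec}.$$
So $E_{\rm both}\le2E_{\rm dec}$, which gives the last inequality.

For the example we use base-2 logarithms. Let $W$ be the union of two erasure channels with disjoint input alphabets and disjoint output alphabets. Their input sizes and erasure probabilities are
$$(M_1,\epsilon_1)=(2^{k^4},2^{-k}),\qquad(M_2,\epsilon_2)=(2^{k^3},2^{-k^2}).$$
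By symmetry, the uniform input $S_i$ is optimal on the $i$th component, and
$$G_i(\rho):=G(\rho,S_i)=-\log\big(\epsilon_i+(1-\epsilon_i)M_i^{-\rho}\big).$$
Hence
$$0\le\min(k^4\rho,k)-G_1(\rho)\le1,\qquad0\le\min(k^3\rho,k^2)-G_2(\rho)\le1.$$
The choice of component adds at most one bit to $I(S;V)$, so $E_0(\rho)\le\max_iG_i(\rho)+\rho$.

Let the source be the $(2^{k^3},2^{-k})$ erasure source, with $k^2+2$ independent fair bits appended to each $a_i$. It is symmetric, and
$$E_s(\rho)=(k^2+2)\rho+\log\big(1-2^{-k}+2^{k^3\rho-k}\big).$$
Also $H_P>k^2+1\ge E_0(1)\ge R_{cr}$. We have $E_0(\rho)\le\max(k,k^3\rho)+\rho$ and $E_s(\rho)\ge|k^3\rho-k|^++\rho$. Thus (5) gives $E_{\rm dec}\le k$.

Now let $r=1/k$ with probability $1/(k+1)$, and $r=1/k^3$ otherwise. Then $\bar r=1/k^2$, $E_s(\bar r)\le3$, $\mathbb EG_1(r)\ge k-1$, and
$$\mathbb EE_0(r)\ge\frac{(k^2-1)+k(k-1)}{k+1}\ge2k-3.$$
Since $F_\theta\le E_s$, we obtain
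$$\Phi_1(\theta)\ge\theta(2k-3)+\bar\theta(k-1)-3\ge(1+\theta)k-6.\qquad∎$$

Exchanging $\max_S$ with $\min_{Q_{B|A}}$ in (3) turns $\Phi_1(0)$ into $\Phi_1(1)$. So the minimax exchange discussed in [4, Section IV-C] fails in general, by a factor that can approach two.

### B. Lookahead and feedback can be useful only together

**Theorem 4.**

(a) If $E_0$ is concave on $[0,1]$ and $H_P>R_{cr}$, then $E(\theta)=E^{\rm fb}(\theta)=E_{\rm dec}$ for all $\theta$.

(b) Suppose that all entries of $W$ are positive and that $E_0$ is not concave on $[0,1]$. Then there are an erasure source and constants $c>0$ and $0<\theta_0<\theta_1<1$ such that $E^{\rm fb}(0)=E_{\rm dec}$ and
$$\begin{aligned}E(\theta)&=E_{\rm dec}&&\text{for }0\le\theta\le\theta_0,\\E(\theta)&>E_{\rm dec}&&\text{for }\theta_1\le\theta\le1,\\E^{\rm fb}(\theta)&\ge E_{\rm dec}+c\,\theta&&\text{for }0\le\theta\le1.\end{aligned}$$

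*Proof.* For (a), Jensen's inequality in (6) gives $E_{\rm both}=\max_{0\le\rho\le1}\{E_0(\rho)-E_s(\rho)\}\le E_{\rm dec}$, and Theorem 3 applies. Part (b) is proved in Appendix C. ∎

Channels as in (b) exist. By (a), the channel in Theorem 3 has an $E_0$ that is not concave on $[0,1]$. By continuity of Gallager's function in $W$, this persists under a small perturbation that makes all entries positive.

The mechanism is visible in the payoffs. Spreading $r$ about its mean can increase $\theta\,\mathbb EE_0(r)$. Without feedback it also decreases $\bar\theta\,\mathbb EG(r,S)$, and for this source the loss dominates when $\theta$ is small. Feedback removes that loss.

## V. Conclusions

We bounded the source-channel error exponent for every fractional lookahead, with and without feedback, and determined it under the conditions of Theorem 2. Under those conditions, a problem with $n$ adaptive encoder decisions reduces to a game in which the encoder moves twice. Above the critical rate, any gain requires lookahead proportional to the block length, and the largest possible factor is $1+\theta$.

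As in [3] and [4], we do not determine the exponent at low rates in general. We also do not know whether $H_P>R_{cr}$ alone makes the bounds without feedback match for $0<\theta<1$.

## Appendix

### A. Proof of Theorem 1

#### 1) Lower bounds

Split the source block into its first $\ell$ pairs, with joint type $Q'$, and its last $n-\ell$ pairs, with joint type $Q$. Split the transmission into a first phase of $n-\ell$ uses and a second phase of $\ell$ uses. Let $V$ and $V'$ be the conditional types of the channel in the two phases. An empty segment has weight zero and an arbitrary type.

By uniform continuity, rounding input distributions to types and replacing $\ell/n$ by $\theta$ change the exponents below by $o(1)$, uniformly. We suppress these terms.

*Codebook.* For each source sequence and each input type $S$ of length $n-\ell$, draw a word $u_S(a^n)$ uniformly from the type class. Draw words $u'_{S'}(a^n)$ of length $\ell$ in the same way. All words are independent.

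*Encoder.* Fix $\epsilon>0$. At time $1$ the encoder knows $(Q',Q_A)$. It selects an $r\le1$ with at most two values whose payoff is within $\epsilon$ of the supremum. It selects $S$ to maximize $\mathbb EG(r,S)$ without feedback, or $G(\bar r,S)$ with feedback. It then sends $u_S(a^n)$.

At time $n-\ell+1$ it knows $h=\theta H(Q'_{A|B})+\bar\theta H(Q_{A|B})$ and the function
$$c(\rho)=\begin{cases}G(\rho,S)&\text{without feedback},\\D(V\|W|S)+\rho I(S;V)&\text{with feedback}.\end{cases}$$
Among the values of $r$, it picks the $\rho$ that maximizes $\theta E_0(\rho)+\bar\theta c(\rho)-\rho h$. It sends $u'_{S'}(a^n)$, where $G(\rho,S')=E_0(\rho)$.

*Decoder.* Let $y_{(1)},y_{(2)}$ be the outputs in the two phases. Let $\mathcal H(\tilde a^n)$ be the sum, over the two source segments, of the segment length times the empirical conditional entropy of $\tilde a$ given $b$. The decoder maximizes
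$$\sigma(\tilde a^n)=\max_{S,S'}\big\{(n-\ell)I(u_S(\tilde a^n);y_{(1)})+\ell I(u'_{S'}(\tilde a^n);y_{(2)})\big\}-\mathcal H(\tilde a^n),$$
where $I$ is the empirical mutual information.

*Error probability.* Condition on $(a^n,b^n,y^n)$ and on all the words of $a^n$. The other words remain independent and uniform.

If $u$ is uniform on a type class of length $m$ and $y$ is fixed, summing over joint types gives $\mathbb Ee^{mI(u;y)}\le{\rm poly}(m)$. Likewise $\sum_{\tilde a^n}e^{-\mathcal H(\tilde a^n)}\le{\rm poly}(n)$. Hence
$$\sum_{\tilde a^n\ne a^n}\mathbb Ee^{\sigma(\tilde a^n)}\le{\rm poly}(n).$$
The true sequence has score at least $nt$, where $t=\bar\theta I(S;V)+\theta I(S';V')-h$. By Markov's inequality, the conditional error probability is at most ${\rm poly}(n)e^{-n|t|^+}$.

Each composition is fixed before its phase begins. The probability of a tuple of types is therefore at most $e^{-n\Psi_0}$, and the tuple contributes at most ${\rm poly}(n)e^{-n\Psi}$ to the error probability. For the $\rho$ picked by the encoder,
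$$\Psi\ge\Psi_\rho\ge\theta D(Q'\|P)+\bar\theta D(Q\|P)+\theta E_0(\rho)+\bar\theta c(\rho)-\rho h.$$
By the choice of $\rho$, the right side is at least its expectation with $r$ in place of $\rho$.

Without feedback, this expectation is at least $J(r)$. With feedback, $\mathbb Ec(r)=c(\bar r)\ge G(\bar r,S)=E_0(\bar r)$, so it is at least $J^{\rm fb}(r)$. There are polynomially many tuples, and some codebook is at least as good as the average. Letting $\epsilon\downarrow0$ proves both lower bounds. ∎

#### 2) Upper bounds

We need two lemmas.

**Lemma 1 (Forcing a type).** Let $W$ be used $m$ times, with each input determined by an arbitrary random initial state and the earlier outputs. Let $m$ exceed a constant depending only on the alphabets. For every $V$, there is a joint type $S\times\hat V$, entrywise within $m^{-1/3}$ of $S\times V$, that occurs with probability at least
$$\tfrac12(m+1)^{-|\mathcal X||\mathcal Y|}e^{-mD(\hat V\|W|S)}.$$

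*Proof.* Run the same input rule over $V$, and let $N(\cdot)$ count letters and pairs. Each $N(x,y)-N(x)V(y|x)$ is a sum of $m$ martingale differences bounded by $1$. By Chebyshev's inequality, with probability at least $1/2$ all these sums are at most $m^{2/3}$ in absolute value.

So one such joint type has probability at least $\frac12(m+1)^{-|\mathcal X||\mathcal Y|}$ under $V$. On this type, the likelihood ratio of $W$ to $V$ is
$$\exp\{-mD(\hat V\|W|S)+mD(\hat V\|V|S)\}\ge e^{-mD(\hat V\|W|S)}.\qquad∎$$

We say that conditioning on this type *forces* the block towards $V$. The lemma also applies to the channel $P_{B|A}$.

**Lemma 2 (Exponential weights [17, Theorem 2.2]).** Let $\Lambda$ be finite and let $g_1,\dots,g_T:\Lambda\to[-\Gamma,\Gamma]$ be arbitrary. Let $r_k$ have law proportional to $\exp(\eta\sum_{i<k}g_i)$ on $\Lambda$, where $\eta=\Gamma^{-1}\sqrt{2\log|\Lambda|/T}$. Then
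$$\max_{\rho\in\Lambda}\frac1T\sum_{k=1}^Tg_k(\rho)\le\frac1T\sum_{k=1}^T\mathbb Eg_k(r_k)+\Gamma\sqrt{\frac{2\log|\Lambda|}T}.$$

This holds for every sequence, so $g_k$ may be chosen after the law of $r_k$ is known.

We prove the two upper bounds together. With feedback, read $J^{\rm fb}$ and $\Phi^{\rm fb}_\infty$ for $J$ and $\Phi_\infty$.

*Step 1: a margin in rate.* By (4), there are a law $Q^\circ$ and constants $\delta_0>0$ and $c_0$ such that $E_0(\rho)\le c_0+\rho(H(Q^\circ_{A|B})-\delta_0)$ for all $\rho$. The pair $(Q^\circ,Q^\circ_A)$ then has
$$J(r)\le c_0+D(Q^\circ\|P)-\delta_0\bar r.$$
In particular, $\Phi_\infty(\theta)$ is finite.

Fix $v>\Phi_\infty(\theta)$. The payoff is convex in $(Q',Q_A)$. Mixing a minimizing pair with a small amount of $(Q^\circ,Q_A^\circ)$ gives a pair $(Q',Q_A)$ and a $\delta>0$ such that
$$J(r)+\delta\bar r\le v\qquad\text{for all }r.\tag{7}$$

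*Step 2: sub-blocks.* Put $M=2(v+1)/\delta$, and let $\Lambda$ be a finite grid in $[0,M]$. Cut time into $K$ blocks of length $m$. The exponent is a $\liminf$, so it suffices to treat $n=Km$. Put
$$d=\min\{K,\lceil\theta K+\sqrt K\rceil\},\qquad T=K-d.$$
Then $d\to\infty$ and $d/K\to\theta$ as $K\to\infty$. For large $m$, the inputs in block $k$ depend on $b^n$ only through blocks $1,\dots,k+d$.

We write $\lesssim$ for an inequality up to an error that is uniform over codes and over $\rho\in[0,M]$. The error can be made arbitrarily small by taking first the grid fine, then $K$ large, and then $m$ large.

Fix a code. We build an event by conditioning on one type at a time. First fix the type of $a^n$ in every block: a type nearest to $Q'_A$ in blocks $1,\dots,d$, and a type nearest to $Q_A$ in the others. Then force the first $d$ blocks of $b^n$ towards $Q'_{B|A}$.

Once the joint type $Q_j$ of source block $j$ has been fixed, write $D_j=D(Q_j\|P)$, and write $H_j$ for its conditional entropy.

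*Step 3: the overlap.* In round $k=1,\dots,T$, Lemma 2 supplies a law for $r_k$ from the functions $g_1,\dots,g_{k-1}$ defined below. Force block $d+k$ of $b^n$ towards a maximizer in $F(\bar r_k,Q_A)$. Then
$$D_{d+k}-\bar r_kH_{d+k}\lesssim-F(\bar r_k,Q_A).\tag{8}$$
Next, treat channel block $k$ as follows.

- *Without feedback*, its input is a function of $a^n$ and the first $d+k$ blocks of $b^n$. Condition on its most likely type $S_k$, at the cost of a polynomial factor in probability. Do not yet condition on any output. Put $c_k(\rho)=G(\rho,S_k)$.
- *With feedback*, the minimax theorem gives, for each $\rho$, a channel $V^\rho$ such that $D(V^\rho\|W|S)+\rho I(S;V^\rho)\le E_0(\rho)$ for all $S$. Force the block towards $V^{\bar r_k}$, obtaining a joint type $S_k\times V_k$. Put $c_k(\rho)=D(V_k\|W|S_k)+\rho I(S_k;V_k)$. Then $\mathbb Ec_k(r_k)=c_k(\bar r_k)\lesssim E_0(\bar r_k)$.

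After round $k$, the event depends only on $a^n$, the first $d+k$ blocks of $b^n$ and, with feedback, the first $k$ output blocks. Given these variables, the later blocks of $b^n$ are still produced from $a^n$ by the memoryless channel $P_{B|A}$. This is where the limit on lookahead is used, and it justifies applying Lemma 1 in the next round.

Define
$$g_k(\rho)=\theta\big[D(Q'\|P)-\rho H(Q'_{A|B})+E_0(\rho)\big]+\bar\theta\big[D_{d+k}-\rho H_{d+k}+c_k(\rho)\big]+\delta\rho.$$
These functions are bounded and Lipschitz on $[0,M]$, uniformly in $K$, $m$ and the code. By (7) and (8), $\mathbb Eg_k(r_k)\lesssim v$. Lemma 2 and $d/K\to\theta$ now give
$$A(\rho)+\frac dKE_0(\rho)\lesssim v\qquad(0\le\rho\le M),\tag{9}$$
where
$$A(\rho)=\frac1K\Big[\sum_{j=1}^K(D_j-\rho H_j)+\sum_{k=1}^Tc_k(\rho)\Big]+\delta\rho.$$
If $\theta=1$ there are no rounds, and (9) follows from (7) with constant $r$.

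*Step 4: completing the channel.* Without feedback, condition on the most likely input types $S_{T+1},\dots,S_K$ of the remaining blocks. Since $G\le E_0$, (9) gives
$$\max_{0\le\rho\le M}\ \min_{V_1,\dots,V_K}\Big\{\frac1K\sum_{k=1}^K\big[D_k+D(V_k\|W|S_k)+\rho(I(S_k;V_k)-H_k)\big]+\delta\rho\Big\}\lesssim v.$$
By the minimax theorem, one choice of $V_1,\dots,V_K$ serves for all $\rho$. Force the output blocks in turn towards these channels, and rename the resulting conditional types $V_k$.

With feedback, $A$ is affine. Apply Lemma 2 afresh for the $d$ rounds $k=T+1,\dots,K$. In round $k$, force channel block $k$ towards $V^{\bar r_k}$, define $c_k$ as before, and put $g_k=A+\frac dKc_k$. By (9),
$$\mathbb Eg_k(r_k)=g_k(\bar r_k)\lesssim v.$$
Hence $A+\frac1K\sum_{k>T}c_k\lesssim v$ on $[0,M]$.

In both cases we have reached an event $\mathcal E$ on which all the joint types $Q_k$ and $S_k\times V_k$ are fixed. Put
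$$\mathsf D=\frac1K\sum_k\big[D_k+D(V_k\|W|S_k)\big],\qquad\mathsf I=\frac1K\sum_kI(S_k;V_k),\qquad\mathsf H=\frac1K\sum_kH_k.$$
For any $\epsilon\in(0,1)$, a suitable choice of the grid and of $K$ gives, for all large $m$,
$$\mathsf D+\rho(\mathsf I-\mathsf H+\delta)\le v+\epsilon\qquad(0\le\rho\le M).$$
Taking $\rho=0$ gives $\mathsf D\le v+\epsilon$. Taking $\rho=M$ gives $\mathsf H-\mathsf I\ge\delta/2$.

*Step 5: counting.* We conditioned $O(K)$ times, and $K$ is fixed. Multiplying the conditional probabilities and using the chain rule for divergence gives
$$\Pr(\mathcal E)\ge e^{-n\mathsf D}/{\rm poly}(n).$$

Every triple $(a^n,b^n,y^n)\in\mathcal E$ has probability exactly
$$\exp\Big\{-n\mathsf D-m\sum_k\big[H(Q_{k,AB})+H(V_k|S_k)\big]\Big\}.$$
At most $\exp\{m\sum_k[H(Q_{k,B})+H(S_kV_k)]\}$ pairs $(b^n,y^n)$ occur in $\mathcal E$, where $S_kV_k$ is the output type. Each pair is decoded to one source sequence. Therefore
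$$\Pr(\mathcal E,\ \hat a^n=a^n)\le e^{-n(\mathsf D+\mathsf H-\mathsf I)}\le e^{-n\mathsf D-n\delta/2}.$$
For large $n$ this is at most $\Pr(\mathcal E)/2$. The error probability is then at least $e^{-n(v+\epsilon)}/{\rm poly}(n)$. Let $\epsilon\downarrow0$ and $v\downarrow\Phi_\infty(\theta)$. ∎

### B. Proof of Theorem 2

In (a) and (b), condition (4) holds, so it suffices to show that the bounds of Theorem 1 agree. By the definition of $\rho_c$,
$$E_0(\rho)\le E_0(\rho_c)+(\rho-\rho_c)H_P\qquad(\rho\ge0).\tag{10}$$
The pair $(P,P_A)$ has $F_\theta(\rho)\ge\rho H_P$. So all four bounds lie between $0$ and $E_0(\rho_c)-\rho_cH_P$. This settles the case $\rho_c=0$.

Let $\rho_c>0$, and fix a pair that attains the lower bound in question. The constant $r=\rho_c$ has payoff $E_0(\rho_c)-F_\theta(\rho_c)$, so $F_\theta(\rho_c)\ge\rho_cH_P$. Since $F_\theta$ is convex and $F_\theta(0)\le0$,
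$$F_\theta(\rho)\ge F_\theta(\rho_c)+(\rho-\rho_c)H_P\qquad(\rho\ge\rho_c).\tag{11}$$

Consider an $r$ with values $\rho_1\le\rho_2$, where $\rho_2>1$. We show that some variable with values in $[0,1]$ does at least as well. If $\bar r\ge\rho_c$, the constant $\rho_c$ does, by (10) and (11). It remains to treat
$$\rho_1\le\bar r<\rho_c\le1<\rho_2.$$

*Part (a).* By (10), the point $(\rho_c,E_0(\rho_c))$ lies on or above the chord of $E_0$ over $[\rho_1,\rho_2]$. So the variable with values $\rho_1,\rho_c$ and mean $\bar r$ does at least as well.

*Part (b).* Let $S$ attain the maximum in $J(r)$. Put $U=\theta E_0+\bar\theta G(\cdot,S)$, and let $s$ be the slope of its chord over $[\rho_1,\rho_2]$.

If $s\ge\hat R$, then (1) gives $U(1)\ge U(\rho_2)-(\rho_2-1)s$. So the variable with values $\rho_1,1$ and mean $\bar r$ does at least as well.

If $s<\hat R$, then
$$\mathbb EU(r)\le E_0(\rho_1)+(\bar r-\rho_1)\hat R.$$
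Under the monotonicity hypothesis this is at most $E_0(\bar r)$, and the constant $\bar r$ does at least as well.

For a symmetric source, we can choose the minimizing pair with $Q_A=P_A$. We can also require $H(Q'_{A|B})\ge H_P$, since otherwise replacing $Q'$ by $P$ increases no payoff. Then $F_\theta$ has slope at least $H_P>\hat R$ everywhere, and the constant $\rho_1$ does at least as well.

*Part (c).* The derivative $\partial_\rho E_0(\rho,S)$ is jointly continuous and equals $I(S;W)$ at $\rho=0$. Suppose $S$ maximizes $E_0(\rho,\cdot)$ for some $\rho\in(0,\rho_0]$. Concavity gives $I(S;W)\ge E_0(\rho_0)/\rho_0$, which tends to $C>\hat R$ as $\rho_0\to0$.

Hence, for a small $\rho_0\le1$, every such $E_0(\cdot,S)$ has derivative above $\hat R$ on $[0,\rho_0]$. For $\rho<\rho'\le\rho_0$ we get
$$E_0(\rho')-E_0(\rho)\ge E_0(\rho',S)-E_0(\rho,S)\ge(\rho'-\rho)\hat R.$$
Put $R^*=E_0(\rho_0)/\rho_0\ge\hat R$. If $H_P>R^*$, then $\rho_c<\rho_0$, so (b) applies.

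Finally, suppose $R^*=C$. Then some $E_0(\cdot,S)$ equals $\rho C$ on $[0,\rho_0]$, by concavity. By analyticity it equals $C$ at $\rho=1$, which contradicts $E_0(1)<C$. ∎

### C. Proof of Theorem 4(b)

Put $\psi(u)=\min(u^2,1)$. It satisfies $\psi(u+u')\le2\psi(u)+2\psi(u')$.

*Step 1: an operating point.* Since $W$ is positive, $E_0$ is bounded, and $\partial^2_\rho E_0(\rho,S)$ is uniformly bounded for $\rho\in[0,1]$. So $E_0$ plus a suitable quadratic is convex on $[0,1]$. Hence $E_0$ has a second-order Taylor expansion at almost every point.

The points of $(0,1)$ at which $E_0$ lies strictly below a chord with ends in $[0,1]$ form a nonempty open set. Choose $\rho^*$ in this set with such an expansion. There is then an $r^*\le1$ with mean $\rho^*$ and
$$c:=\mathbb EE_0(r^*)-E_0(\rho^*)>0.$$

Nonconcavity implies $C>0$. Also $\partial_\rho E_0(\rho,S)>0$ whenever $I(S;W)>0$ [2, Theorem 5.6.3]. Thus $E_0$ is strictly increasing and $R:=E_0'(\rho^*)>0$. The expansion and the boundedness of $E_0$ give a $\beta>0$ such that
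$$E_0(\rho^*+u)\le E_0(\rho^*)+Ru+\beta\psi(u)\qquad(u\ge-\rho^*).\tag{12}$$

*Step 2: the source.* Let $u_0=\min\{\rho^*,R/(8\beta+8)\}$. Take $N$ so large that $\pi:=R/\log N\le1/2$ and $N^{-u_0}\le1/2$. Use the $(N,p)$ erasure source, with $p$ determined by
$$\frac{pN^{\rho^*}}{1-p+pN^{\rho^*}}=\pi.$$
By (2),
$$\Delta(u):=E_s(\rho^*+u)-E_s(\rho^*)=\log(1-\pi+\pi N^u),$$
and so
$$\Delta'(u)-R=\frac{R(1-\pi)(N^u-1)}{1-\pi+\pi N^u}.$$
This has the sign of $u$ and magnitude at least $\frac R2(1-N^{-|u|})$. We distinguish three ranges.

- For $|u|\le u_0$, the magnitude is at least $R|u|/(4u_0)$. Thus $\Delta(u)\ge Ru+(\beta+1)u^2$.
- For $u\le-u_0$, we have $\Delta(u)\ge\log(1-\pi)$, which tends to $0$ as $N\to\infty$. Here $E_0(\rho^*+u)-E_0(\rho^*)$ is at most a negative constant.
- For $u\ge u_0$, we have $\Delta(u)\ge\log(\pi N^{u_0})$, which tends to infinity, while $E_0$ is bounded.

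Fix a large $N$, and put $E^*=E_0(\rho^*)-E_s(\rho^*)$. These estimates and (12) give a $\gamma>0$ such that
$$E_0(\rho)-E_s(\rho)\le E^*-\gamma\psi(\rho-\rho^*)\qquad(\rho\ge0).\tag{13}$$
Taking $\rho=0$ shows that $E^*>0$.

*Step 3: uniform strict concavity of $G$.* Writing $I(S;V)=\min_qD(V\|q|S)$ and minimizing over $V$ gives, for $\rho>0$, $G(\rho,S)=\min_qg(\rho,S,q)$, where
$$g(\rho,S,q)=-(1+\rho)\sum_xS(x)\log\sum_yW(y|x)^{1/(1+\rho)}q(y)^{\rho/(1+\rho)}.$$
Every minimizing $q$ is positive, because $z^{\rho/(1+\rho)}$ has infinite slope at $z=0$.

The triples $(\rho,S,q)$ with $\rho\le2$ and $g(\rho,S,q)=G(\rho,S)\ge E^*/2$ have $\rho$ bounded away from zero. They form a compact set. For $(S,q)$ from such a triple and any $t\ge0$,
$$\partial_t^2g(t,S,q)=-(1+t)^{-3}\sum_xS(x)\operatorname{Var}\Big[\log\frac{W(y|x)}{q(y)}\Big].$$
Here $y$ has law proportional to $W(y|x)^{1/(1+t)}q(y)^{t/(1+t)}$.

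This derivative is negative. Otherwise $W(\cdot|x)=q$ on the support of $S$, and $g$ would vanish. By compactness, it is at most $-2\alpha$ for $t\in[0,3]$, with a uniform $\alpha>0$. So $g(t,S,q)$ lies at least $\alpha\psi(t-\rho)$ below its tangent at $\rho$, for every $t\ge0$. Since $G\le g$,
$$\mathbb EG(r,S)\le G(\bar r,S)-\alpha\,\mathbb E\psi(r-\bar r)\quad\text{if }\bar r\le2\text{ and }G(\bar r,S)\ge E^*/2.\tag{14}$$

Put $\kappa=\frac12\min(\alpha,\gamma,E^*)$. We claim that for all $r$ and $S$,
$$\mathbb EG(r,S)-E_s(\bar r)\le E^*-\kappa\,\mathbb E\psi(r-\rho^*).\tag{15}$$
If $\bar r>2$, the left side is at most $E^*-\gamma$, by Jensen's inequality and (13). If $G(\bar r,S)<E^*/2$, it is at most $E^*/2$. Both suffice because $\psi\le1$. In the remaining case, combine (13) at $\bar r$ with (14) and the inequality for $\psi(u+u')$.

*Step 4: the exponents.* Take $Q_A=P_A$, and let $Q'$ be the $(N,\pi)$ erasure source. Then $H(Q'_{A|B})=R$ and $D(Q'\|P)=\rho^*R-E_s(\rho^*)$. By (12) and (15),
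$$J(r)\le E^*+(\theta\beta-\bar\theta\kappa)\,\mathbb E\psi(r-\rho^*).$$
Thus $\Phi_\infty(\theta)\le E^*$ for $\theta\le\theta_0:=\kappa/(\kappa+\beta)$.

Condition (4) holds because $R_\infty=0$. Also $E_{\rm dec}\ge\Phi_1(0)\ge E^*$. Theorem 1 therefore gives $E(\theta)=E_{\rm dec}=E^*$ for $\theta\le\theta_0$. It also gives $E^{\rm fb}(0)=E^*$, since $\Phi_\infty^{\rm fb}(0)=\Phi_\infty(0)$.

Finally, use $r^*$ in the lower bounds, together with $F_\theta\le E_s$ and $G\ge0$:
$$E^{\rm fb}(\theta)\ge E^*+c\,\theta,\qquad E(\theta)\ge\theta(E^*+c)-\bar\theta E_s(\rho^*).$$
The last expression exceeds $E^*$ for all $\theta$ close enough to $1$. ∎
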